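\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{df}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{pf}{\par\noindent PROOF.\ }{\hfill$\Box$\par\medskip}

\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathcal R}
\newcommand{\wf}{\models_{\mathrm{wf}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dcl}{\mathrm{dcl}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Fa}{\mathit{Fa}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\p}[1]{\mathit{#1}}

\begin{document}

\title{A Dichotomy for Hybrid Rules\\ with Well-Founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
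\maketitle

\begin{abstract}
Hybrid programs combine normal rules under the well-founded semantics with constraints of an external first-order theory. Their goal-driven operational semantics is known to be complete for safe programs over a finite Herbrand universe. We give an exact condition on the theory. Assume that it is decidable, includes Clark's equality axioms and has the witness property, and that all its formulae may be used as constraints. If every finite set of constraints generates only finitely many inequivalent constraints under connectives and quantifiers, then the operational semantics is complete for all programs and query answering is decidable. Otherwise the operational semantics is incomplete and query answering is $\Pi^1_1$-complete.

We then classify all finite languages of polynomial constraints over the real algebraic numbers, and of linear constraints over the rationals. Query answering is decidable exactly when the constraints become order constraints after a definable, piecewise monotone change of scale. In that case it takes polynomial time for fixed rules and rational data. Finally, we construct a decidable theory over which every stratified program can be evaluated in closed form, while the one-rule game program is undecidable.
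\end{abstract}

\section{Introduction}

This paper studies which external theories can be combined with arbitrary rules under the well-founded semantics so that complete reasoning remains possible.

The setting is that of hybrid programs, introduced by Drabent and Ma\l uszy\'nski \cite{DM}. The body of a hybrid rule may contain a constraint, that is, a formula of an external theory $\T$. A literal follows from the program if, for every model of $\T$, it is true in the well-founded model of the rules whose constraints hold there. The framework is meant both for adding rules to ontologies and for adding non-monotonic negation to constraint logic programming (CLP). Its operational semantics builds a finite constraint as an answer and leaves the checking of constraints to a reasoner for $\T$.

In \cite{DM} decidability is shown for a finite Herbrand universe, and completeness for safe programs over such a universe. In general both properties fail. This leaves open the case which matters most for CLP: rules ranging over an infinite domain with a decidable theory. It also leaves open whether incompleteness is a defect of this particular operational semantics, which a better procedure could repair.

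We answer both questions for decidable theories that include Clark's equality axioms and have the witness property. The latter is a hypothesis of the soundness theorem of \cite{DM}, and soundness for all programs turns out to require it. Call $\T$ \emph{locally finite} if from finitely many constraints one obtains only finitely many inequivalent constraints by negation, conjunction, disjunction and existential quantification. These are the operations by which answers are built. Theorem~\ref{th:main} shows that three properties coincide: local finiteness of $\T$, completeness of the operational semantics, and decidability of the declarative semantics. When they fail, query answering is $\Pi^1_1$-complete, even for fixed rules and varying facts. So the operational semantics of \cite{DM} is complete for every such theory for which a sound and complete effective proof system exists at all.

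The second result makes the criterion explicit for arithmetic. Dense order constraints are known to admit recursion in closed form, and unrestricted polynomial constraints are known not to \cite{KKR}. We classify every finite language of polynomial constraints, whether or not it can express the order. Such a language is locally finite only if it consists of order constraints up to a definable, piecewise monotone change of scale (Theorem~\ref{th:omin}). The theorem holds over every countable dense o-minimal structure. Over the real algebraic numbers, and over the rationals with addition, it yields a dichotomy between polynomial and $\Pi^1_1$-complete data complexity.

For these arithmetic languages it suffices to test whether transitive closures are reached in finitely many steps. The third result shows that in general this is not enough (Theorem~\ref{th:board}). There is a decidable theory over which all stratified programs reduce to constraints, although the game program used as the running example of \cite{DM} is undecidable.

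Section~\ref{sec:prel} recalls hybrid programs and introduces local finiteness. Section~\ref{sec:dich} proves the dichotomy. Arithmetic constraints are classified in Section~\ref{sec:arith}, and stratified programs are treated in Section~\ref{sec:strat}. Related work and conclusions follow. One technical proof is placed in the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Hybrid programs and their declarative semantics}

All alphabets are countable and, where algorithms are concerned, effectively given. The rules and the external theory $\T$ share a set $\F$ of function symbols, which contains a constant. Their predicates are disjoint. As required for the operational semantics of \cite{DM}, $\T$ includes Clark's equality theory CET; so distinct ground terms denote distinct elements. We assume throughout that $\T$ is consistent.

A {\bf constraint} is any first-order formula in the language of $\T$. A smaller set of constraints, closed under connectives and quantifiers, is handled by taking its generators as the predicates of $\T$. Validity, satisfiability, implication and equivalence of constraints are understood modulo $\T$. The theory is {\bf decidable} if validity is.

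A {\bf hybrid rule} has the form $H\gets C,L_1,\dots,L_n$, where $H$ is a rule atom, $C$ a constraint, and the $L_i$ rule literals. A program $P$ is a finite set of hybrid rules. No safeness condition is imposed. For a model $M$ of $\T$, the ground program $P/M$ consists of those ground instances of the rules whose constraint holds in $M$, with the constraint deleted.

For a set $I$ of ground literals, $\Psi_{P/M}(I)$ contains the atoms derivable from $P/M$ when the negative literals in $I$ are assumed. It also contains the negations of the atoms that are not derivable even when all $\neg B$ with $B\notin I$ are assumed. The least fixed point of this monotone operator is the well-founded model $WF(P/M)$. We write $(P,\T)\wf L$ if $L\in WF(P/M)$ for every model $M$ of $\T$. The {\bf query problem} of $\T$ is to decide this, given $P$ and a ground literal $L$.

We use three standard properties of well-founded models (cf.\ \cite{VRS,Schlipf}). An atom having a rule with a true body is true. All atoms of an \emph{unfounded set} $U$ are false; here $U$ is unfounded if each rule with its head in $U$ has a false body literal or a positive body atom in $U$. Lastly, two-valued predicates defined by a lower part of a program may be replaced by facts when the upper part is evaluated. We also need the following.

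\begin{fact}\label{f:programs}
Over the function symbols $0,s$ there are a finite normal program $Q$ for which $\{n\mid q(s^n(0))\in WF(Q)\}$ is $\Pi^1_1$-complete \cite{Schlipf}, and a finite definite program $Q'$ for which $\{n\mid Q'\models h(s^n(0))\}$ is not recursive \cite{Lloyd}.
\end{fact}

The theory $\T$ has the {\bf witness property} if every constraint that has a solution in a model of $\T$ has a ground instance true in that model. By the Tarski--Vaught test, the ground terms then form an elementary submodel of each model. Hence both validity and $\wf$ can be tested on the Herbrand models of $\T$ alone. We use this without further mention.

\subsection{Operational semantics}

We restate the definition from \cite[Section 4.2]{DM}. A {\bf goal} is a conjunction $G=C,L_1,\dots,L_n$ of a constraint and rule literals. By $C'|_G$ we denote $C'$ with all variables not free in $G$ existentially quantified.

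There are two kinds of trees of goals, {\bf t-trees} and {\bf tu-trees}, and each tree has an ordinal rank. A node without rule literals is a {\bf successful leaf}. In every other node a literal is selected.
\begin{enumerate}
\item An {\bf answer} of a t-tree with root $G$ is a constraint $(C_1\lor\dots\lor C_n)|_G$, where $C_1,\dots,C_n$ are some of its successful leaves.
\item A {\bf cross-section} of a tu-tree with root $G$ is a set of nodes meeting every branch that ends in a successful leaf. Let $C_1,C_2,\dots$ be the constraints of these nodes. If there are finitely many, then $\bigwedge_i\neg(C_i|_G)$ is a {\bf negative answer}. Otherwise a negative answer is any constraint in the free variables of $G$ that implies every $\neg(C_i|_G)$.
\item A selected atom $p(\bar t)$ is resolved with a fresh variant $p(\bar u)\gets C',\bar L$ of each rule for $p$. The atom is replaced by $\bar L$, and $\bar t=\bar u$ and $C'$ are added to the constraint. The satisfiable results are the children of the node.
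\item Let $\neg B$ be selected in a node with constraint $C$.
In a t-tree the node may be a leaf. Alternatively, its child is obtained by deleting $\neg B$ and adding a negative answer of a tu-tree of lower rank for $C,B$, provided the result is satisfiable.
In a tu-tree the child may be obtained by just deleting $\neg B$. Alternatively, one also adds the negation of an answer of a t-tree of lower rank for $C,B$; if the result is unsatisfiable, the node is a leaf.
\end{enumerate}

\begin{fact}[{\cite[Soundness Lemma, Section 4.3]{DM}}]\label{f:sound}
Let $\T$ have the witness property. Let $C$ be an answer of a t-tree (a negative answer of a tu-tree) for $G=C_0,\bar L$. If $\theta$ grounds $G$ and $(C_0\land C)\theta$ holds in a model $M$ of $\T$, then $\bar L\theta$ is true (false) in $WF(P/M)$.
\end{fact}

Say that a ground atom $A$ is {\bf derivable} if a t-tree for $A$ has a valid answer, and that $\neg A$ is derivable if a tu-tree for $A$ has a valid negative answer. The operational semantics is {\bf sound for $\T$} if, for all programs $P$, every derivable ground literal $L$ satisfies $(P,\T)\wf L$. It is {\bf complete for $\T$} if the converse holds.

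\subsection{Local finiteness: introductory examples}

\begin{df}
For a finite set $\Delta$ of constraints, let $\langle\Delta\rangle$ be its closure under $\neg,\land,\lor$ and existential quantification. (Variables are not renamed.) The theory $\T$ is {\bf locally finite} if every $\langle\Delta\rangle$ is finite up to equivalence.
\end{df}

\begin{example}\label{ex:finite}
If $\T$ has the witness property and the Herbrand universe is finite, then $\T$ is locally finite. Indeed, $\Delta$ has finitely many interpretations in Herbrand models, and in each of them there are finitely many relations on its variables. If $\F$ contains a non-constant symbol, say a unary $f$, then $\T$ is not locally finite: $x=c$, $y=x$ and $x=f(y)$ generate all $x=f^n(c)$. So the interesting theories have infinitely many constants and no other function symbols. The theory of $(\mathbb Q,<)$ with a constant for every rational is locally finite, by quantifier elimination.
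\end{example}

\begin{example}[Open domains]
Let $\T_0$ be a decidable relational theory, possibly incomplete, with only infinite models. Take constants $c_0,c_1,\dots$ and list the constraints $C_n(x)$ so that $C_n$ mentions only $c_i$ with $i<2n$. Let $\T$ consist of $\T_0$, CET and the axioms
\[
\exists x\,C_n(x)\to C_n(c_0)\lor\dots\lor C_n(c_{2n}).
\]
In a countable model of $\T_0$, any choice of distinct $c_0,\dots,c_{2n}$ satisfying the first $n+1$ axioms extends to an enumeration of the model satisfying all of them; the odd indices serve to exhaust the model. Hence $\T$ is decidable and has the witness property, and its Herbrand models represent all countable models of $\T_0$. Our results thus apply to rules that range over all individuals of such a theory and reason by cases over its countable models.
\end{example}

\section{Completeness and decidability}\label{sec:dich}

We first show that the witness property cannot be avoided.

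\begin{lemma}\label{l:witness}
The operational semantics is sound for $\T$ iff $\T$ has the witness property.
\end{lemma}
\begin{pf}
One direction is Fact~\ref{f:sound}. For the other, let $C(\bar x)$ have a solution in $M$ but no true ground instance. Take the single rule $p\gets(\exists\bar y\,C(\bar y)\to C(\bar x))$. The existential closure of its constraint is valid, so $p$ is derivable. But $P/M$ is empty.
\end{pf}

For the rest of this section $\T$ has the witness property.

\subsection{Locally finite theories}\label{sec:lf}

Let $\T$ be locally finite. Fix a program $P$ and variables $\bar z$ not occurring in it. A {\bf table} $N$ assigns a constraint $N_p(\bar z)$ to each rule predicate $p$. We write $N(p(\bar t))$ for $N_p(\bar t)$. For an atom of $P$ this is equivalent to $\exists\bar z\,(\bar z=\bar t\land N_p)$. Define tables $D^0[N]={\bf false}$ and
\[
D^{j+1}[N]_p=\bigvee\exists\bar y\,\Bigl(\bar z=\bar t\land C\land\bigwedge_i D^j[N](A_i)\land\bigwedge_l N(B_l)\Bigr).
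\]
The disjunction is over the rules $p(\bar t)\gets C,A_1,\dots,\neg B_1,\dots$ of $P$, and $\bar y$ are the free variables of the rule.

Let $\Delta$ consist of {\bf false}, the constraints of $P$, and the equations $\bar z=\bar t$ for the atoms $p(\bar t)$ of $P$. We consider only tables with values in $\langle\Delta\rangle$. For such an $N$ the $D^j[N]$ form an increasing sequence of such tables. It therefore becomes constant; call its limit $D[N]$. In a Herbrand model $M$, $D[N]$ describes the atoms derivable from $P/M$ when $\neg B$ is assumed exactly if $M\models N(B)$. Put
\[
\Tr^0=\Fa^0={\bf false},\qquad \Tr^{n+1}=D[\Fa^n],\qquad \Fa^{n+1}=\neg D[\neg\Tr^n].
\]
Then $\Tr^n$ and $\Fa^n$ describe the true and the false atoms of $\Psi^n_{P/M}(\emptyset)$. These sequences also increase and become constant. If $\T$ is decidable, we can recognize when each of the sequences has become constant. This proves:

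\begin{lemma}\label{l:tables}
There is an $n$ such that $\Tr^n$ and $\Fa^n$ describe the true and the false atoms of $WF(P/M)$ for all models $M$ of $\T$. If $\T$ is decidable, these tables can be computed from $P$, and the query problem is decidable.
\end{lemma}

We now show that the trees find the same constraints. An {\bf $N$-tree} is a tree of goals in which atoms are resolved as before, and a selected $\neg B$ is treated as follows. Let $C$ be the constraint of the node. If $C\land N(B)$ is unsatisfiable, the node is a leaf. Otherwise its child lacks $\neg B$ and has a constraint equivalent to $C\land N(B)$. For $G=C_0,A_1,\dots,\neg B_1,\dots$ put
\[
E_N(G)=C_0\land\bigwedge_i D[N](A_i)\land\bigwedge_l N(B_l).
\]

\begin{lemma}\label{l:ntree}
In an $N$-tree for $G$, the constraint $C|_G$ implies $E_N(G)$ for every successful leaf $C$. Moreover, $E_N(G)$ is equivalent to a finite disjunction of such constraints.
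\end{lemma}
\begin{pf}
Consider a Herbrand model $M$. A solution of a successful leaf turns its branch into a ground refutation. This gives the first claim.

Let $D[N]=D^j[N]$ and $M\models E_N(G)\theta$. Each $A_i\theta$ has a proof tree that uses at most $j$ levels of rules of $P/M$ and assumes only literals $\neg B$ with $M\models N(B)$. These trees and the $\neg B_l\theta$ have altogether at most $\ell$ nodes, where $\ell$ depends only on $P$, $G$ and $j$.

Descend the $N$-tree as follows. Resolve a selected atom with the rule at the root of its proof tree, extending $\theta$ to the fresh variables. Delete a selected negative literal. The extended substitution satisfies the constraint of each new goal, so this goal is a node of the tree. After at most $\ell$ steps we reach a successful leaf $C$ with $M\models(C|_G)\theta$. The tree is finitely branching, so it has finitely many leaves of depth at most $\ell$.
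\end{pf}

\begin{lemma}[Completeness]\label{l:complete}
For every goal $G=C_0,\bar L$ and every selection rule there are a t-tree with an answer $C^+$ and a tu-tree with a negative answer $C^-$, both of finite rank, with the following property. Let $M$ be a model of $\T$, let $\theta$ ground $G$, and let $M\models C_0\theta$. Then $\bar L\theta$ is true in $WF(P/M)$ iff $M\models C^+\theta$, and false iff $M\models C^-\theta$.
\end{lemma}
\begin{pf}
By Lemma~\ref{l:ntree}, a t-tree for $G$ that is an $N$-tree has an answer equivalent to $E_N(G)$. A tu-tree that is an $N$-tree has a negative answer equivalent to $\neg E_N(G)$; take all successful leaves as the cross-section.

We claim that for each $n$, each goal has a t-tree of rank $n$ that is an $\Fa^n$-tree and a tu-tree of rank $n$ that is a $\neg\Tr^n$-tree. For $n=0$ use the first alternatives in item 4 of the definition. Assume the claim for $n$. Then a goal $C,B$ has, at rank $n$, a negative answer equivalent to $\neg C\lor\Fa^{n+1}(B)$ and an answer equivalent to $C\land\Tr^{n+1}(B)$. Adding the former, or the negation of the latter, to $C$ gives $C\land\Fa^{n+1}(B)$ and $C\land\neg\Tr^{n+1}(B)$ respectively. This is the claim for $n+1$. Now take $n$ from Lemma~\ref{l:tables}.
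\end{pf}

\subsection{Theories that are not locally finite}

Now let $\T$ not be locally finite. We find a definable game that can last arbitrarily long, and use the lengths of its plays as natural numbers.

A {\bf game} is a pair of constraints $m_1(u,y)$, $m_2(y,w)$. Here $u,y,w$ are tuples of variables, and $u,w$ have the same length. Values of $u$ are called {\bf positions}. Put $\Win_0={\bf false}$ and
\[
\Win_{n+1}(u)=\exists y\,\bigl(m_1(u,y)\land\forall w\,(m_2(y,w)\to\Win_n(w))\bigr).
\]
In a given model, the {\bf level} $|u|$ of a position is the least $n$ with $\Win_{n+1}(u)$, or $\infty$ if there is none. The finite levels that occur form an initial segment of $\mathbb N$. We call the model {\bf long} if all of them occur, and {\bf short} otherwise.

\begin{lemma}\label{l:game}
For some game, $\T$ has a long Herbrand model.
\end{lemma}
\begin{pf}
Let $\langle\Delta\rangle$ be infinite, with free variables among $x_1,\dots,x_k$. Let $\mathcal B_0$ be the Boolean algebra generated by $\Delta$. Let $\mathcal B_{n+1}$ be generated by $\Delta$ and all $\exists x_i\,C$ with $C\in\mathcal B_n$. These algebras are finite and increasing. For $k$-tuples of a model write $\bar a\sim_n\bar b$ if they satisfy the same members of $\mathcal B_n$. This relation is defined by a constraint. Quantifying the atoms of $\mathcal B_n$, we see that $\bar a\not\sim_{n+1}\bar b$ iff $\bar a\not\sim_0\bar b$ or, possibly after exchanging $\bar a$ and $\bar b$,
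\begin{equation}\label{eq:pebble}
\exists i\,\exists c\,\forall d\quad \bar a[i/c]\not\sim_n\bar b[i/d].
\end{equation}
Here $\bar a[i/c]$ is $\bar a$ with its $i$-th entry replaced by $c$.

Suppose that $\sim_n$ and $\sim_{n+1}$ agree in all models. Then, for $C\in\mathcal B_n$, the constraint $\exists x_i\,C$ is equivalent to
\[
\bigvee_\beta\bigl(\beta\land\exists\bar x\,(\beta\land\exists x_i\,C)\bigr),
\]
where $\beta$ ranges over the atoms of $\mathcal B_n$. So $\mathcal B_n$ and the finitely many closed constraints appearing here generate a finite Boolean algebra closed under quantification. It contains $\langle\Delta\rangle$, a contradiction. Hence for each $n$ the relations $\sim_n,\sim_{n+1}$ differ in some model, and by (\ref{eq:pebble}) all earlier consecutive pairs differ there too. By compactness they all differ in one model, and thus in a Herbrand model.

The Herbrand universe is infinite (Example~\ref{ex:finite}), so we can choose distinct ground terms $t_0,\dots,t_k$. Positions are pairs $(\bar a,\bar b)$. Let $m_1$ lead from $(\bar a,\bar b)$ to all $(\bar a[i/c],\bar b,t_i)$ and $(\bar b[i/c],\bar a,t_i)$, and also to $(\bar a,\bar b,t_0)$ if $\bar a\not\sim_0\bar b$. Let $m_2$ lead from $(\bar a,\bar b,t_i)$, for $i\geq1$ only, to all $(\bar a,\bar b[i/d])$. Then $\Win_{n+1}$ defines $\not\sim_n$.
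\end{pf}

Fix such a game, and let $P_0$ be the following program. Capital letters stand for tuples of variables. The first two rules are a form of Moschovakis' stage comparison \cite{Mosch}.
\[
\begin{array}{rcl}
\p{le}(U,V)&\gets&m_1(U,Y),\ \neg\p{esc}(Y,V)\\
\p{esc}(Y,V)&\gets&m_2(Y,W),\ \p{le}(V,W)\\
\p{out}(Y,U)&\gets&m_2(Y,W),\ \neg\p{le}(W,U)\\
\p{zero}(U)&\gets&\Win_1(U)\\
\p{nat}(U)&\gets&\p{zero}(U)\\
\p{nat}(V)&\gets&\p{suc}(U,V)\\
\p{suc}(U,V)&\gets&m_1(V,Y),\ \p{nat}(U),\ \neg\p{le}(V,U),\ \neg\p{out}(Y,U)\\
\p{same}(U,V)&\gets&\p{nat}(U),\ \p{nat}(V),\ \p{le}(U,V),\ \p{le}(V,U)
\end{array}
\]

\begin{lemma}\label{l:clock}
For every Herbrand model $M$, the predicates $\p{zero}$, $\p{nat}$, $\p{suc}$, $\p{same}$ are two-valued in $WF(P_0/M)$. They express, respectively, $|u|=0$, $|u|<\infty$, $|v|=|u|+1<\infty$ and $|u|=|v|<\infty$.
\end{lemma}
\begin{pf}
We show by induction on finite $n=\min(|u|,|v|)$ that $\p{le}(u,v)$ is true if $|u|\leq|v|$ and false otherwise.

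Let $n=|u|\leq|v|$. Some $y$ with $m_1(u,y)$ has only $m_2$-successors $w$ of level below $n$. For them $\p{le}(v,w)$ is false by induction. So $\p{esc}(y,v)$ is false and $\p{le}(u,v)$ is true.

Let $n=|v|<|u|$. Every $y$ with $m_1(u,y)$ has an $m_2$-successor $w$ with $|w|\geq n$, and $\p{le}(v,w)$ is true by the previous case. So all these $\p{esc}(y,v)$ are true and $\p{le}(u,v)$ is false.

Now let $|u|$ be finite. Then $\p{out}(y,u)$ is true if $y$ has an $m_2$-successor of level above $|u|$, and false otherwise. If $|v|=|u|+1$, some ground rule for $\p{suc}(u,v)$ therefore has both negative literals true. For any other $v$, each such rule has a false negative literal. By induction on levels, the intended $\p{nat}$- and $\p{suc}$-atoms are true. The remaining $\p{nat}$- and $\p{suc}$-atoms form an unfounded set, so they are false. The claims for $\p{zero}$ and $\p{same}$ follow directly.
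\end{pf}

A normal program $Q$ over $0,s$ can now be run on levels. We obtain $Q^*$ by transforming each rule as follows. Introduce a fresh tuple $X_x$ for each variable $x$, and a fresh tuple $X_o$ for each occurrence $o$ of a term or subterm. Replace each argument occurrence $o$ by $X_o$. Add to the body $\p{nat}(X)$ for all these tuples $X$. Also add $\p{zero}(X_o)$ if $o$ is an occurrence of $0$, add $\p{suc}(X_{o'},X_o)$ if $o$ is $s(o')$, and add $\p{same}(X_o,X_x)$ if $o$ is an occurrence of $x$.

Evaluate the added literals by Lemma~\ref{l:clock}. The surviving ground rules mention only positions of finite level, and replacing positions by their levels turns each of them into a ground rule of $Q$. If $M$ is long, then for all positions $\bar u$ of finite levels $\bar n$ the rules for $p(\bar u)$ are mapped \emph{onto} the ground rules for $p(\bar n)$; here we use that the arguments of a transformed head are distinct variables. By induction on the iteration of $\Psi$ we get, for long $M$,
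\begin{equation}\label{eq:sim}
p(\bar u)\text{ has in }WF((P_0\cup Q^*)/M)\text{ the value of }p(\bar n)\text{ in }WF(Q).
\end{equation}

\begin{lemma}\label{l:hard}
The query problem is $\Pi^1_1$-hard, even for a fixed query and a fixed program to which only ground facts are added.
\end{lemma}
\begin{pf}
Take $Q$ from Fact~\ref{f:programs} and add to $P_0\cup Q^*$ the rules
\[
\begin{array}{l@{\qquad}l}
\p{at}(x,U)\gets\p{first}(x),\p{zero}(U)&\p{start}\gets\p{zero}(U)\\
\p{at}(y,V)\gets\p{next}(x,y),\p{at}(x,U),\p{suc}(U,V)&\p{more}(U)\gets\p{suc}(U,V)\\
\p{goal}\gets\p{last}(x),\p{at}(x,U),q(U)&\p{goal}\gets\neg\p{start}\\
\p{goal}\gets\p{nat}(U),\neg\p{more}(U).
\end{array}
\]
Given $n$, take distinct ground terms $c_0,\dots,c_n$ and add the facts $\p{first}(c_0)$, $\p{last}(c_n)$, and $\p{next}(c_i,c_{i+1})$ for $i<n$. For a short model $\p{goal}$ is true. For a long one it is true iff $q(s^n(0))\in WF(Q)$, by (\ref{eq:sim}). A long model exists by Lemma~\ref{l:game}.
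\end{pf}

Hardness does not by itself give incompleteness, because the trees may be infinite and their ranks transfinite. A separate argument is needed.

\begin{lemma}\label{l:incomplete}
If $\T$ is decidable, the operational semantics is not complete for $\T$.
\end{lemma}
\begin{pf}
Take the definite program $Q'$ from Fact~\ref{f:programs}, and let $S$ be the non-recursive set it defines. Let $P$ consist of $P_0\cup Q'^*$ and
\[
r(U)\gets h(U),\qquad r(U)\gets\neg h(U),\qquad p\gets\neg r(U).
\]
For each Herbrand model, $h$ is two-valued and $h(u)$ implies $|u|\in S$. For a long model the converse holds as well. In particular $(P,\T)\wf\neg p$.

Suppose that a tu-tree for $p$ has a valid negative answer. The tree is a single branch of at most three nodes, all with satisfiable constraints. So the cross-section must be empty, and the node $\neg r(U)$ must be a leaf. Hence some t-tree for $r(U)$ has a valid answer.

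Write this answer as $C_1(U)\lor C_2(U)$, grouping its leaves by the rule used at the root. The subtrees at the children of the root are t-trees. By Fact~\ref{f:sound}, in each Herbrand model $C_1(u)$ implies that $h(u)$ is true, and $C_2(u)$ that it is false. As $C_1\lor C_2$ is valid, $C_1$ defines $h$ in every Herbrand model. Therefore $n\in S$ iff $C_1\land\Win_{n+1}\land\neg\Win_n$ is satisfiable. This makes $S$ recursive, a contradiction.
\end{pf}

\subsection{Dichotomy theorem}

\begin{theorem}[Dichotomy]\label{th:main}
Let $\T$ be a consistent decidable theory that includes CET and has the witness property. The following are equivalent.
\begin{enumerate}
\item $\T$ is locally finite.
\item The operational semantics is complete for $\T$.
\item The query problem of $\T$ is decidable.
\end{enumerate}
If they hold, then completeness holds for arbitrary goals and selection rules, as stated in Lemma~\ref{l:complete}. If they fail, then the query problem is $\Pi^1_1$-complete, already for a fixed program with varying facts.
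\end{theorem}
\begin{pf}
By Lemmas \ref{l:tables}, \ref{l:complete}, \ref{l:hard} and \ref{l:incomplete}, only membership in $\Pi^1_1$ remains. The program $P/M$ depends only on the set $X$ of closed constraints true in $M$. So $(P,\T)\wf L$ says: for all sets $X$ and $I$, if $X$ is a complete consistent extension of $\T$ and $I$ is closed under the corresponding operator $\Psi$, then $L\in I$. The condition on $X$ and $I$ is arithmetical.
\end{pf}

\section{Arithmetic constraints}\label{sec:arith}

\subsection{Order-like languages}

Let $\K=(K,<,\dots)$ be a countable o-minimal structure, densely ordered without endpoints. O-minimality means that every definable subset of $K$ is a finite union of points and intervals. The main examples are the field of real algebraic numbers and $(\mathbb Q,+,<)$.

A {\bf constraint language} over $\K$ is a finite set $\Gamma$ of relations on $K$ definable in $\K$ with parameters. It need not contain $<$. Let $\F=K$, and let $\T_\Gamma$ be the theory of $(K,\Gamma)$ with a constant for each element. It includes CET and has the witness property. In the two main examples it is decidable.

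\begin{df}
$\Gamma$ is {\bf order-like} if there are a partition of $K$ into finitely many points and open intervals, called \emph{parts}, and a definable function $g\colon K\to K$ such that
\begin{itemize}
\item $g$ maps each part onto a part by a monotone bijection, and
\item each relation of $\Gamma$ is a Boolean combination of conditions $x_i\in I$, with $I$ a part, and $g(x_i)<g(x_j)$.
\end{itemize}
\end{df}

\begin{example}
The language $\{x<y,\ x+y<0,\ xy<1\}$ is order-like. Cut the line at $-1,0,1$, and put $g(0)=0$ and $g(x)=\min(|x|,1/|x|)$ elsewhere.

The language $\{x+y<0,\ x+y<1\}$ defines $y<x+1$ by the constraint $\exists z\,(\neg(x+z<0)\land z+y<1)$. Reaching $n$ from $0$ along this relation takes more than $n$ steps. So the theory is not locally finite, and its query problem is $\Pi^1_1$-complete.
\end{example}

Say that $\Gamma$ has {\bf bounded reachability} if for each constraint $E(\bar x,\bar y)$ there is an $n$ such that any tuple reachable from another by $E$-steps is reachable in at most $n$ steps. Our task is to show that this forces $\Gamma$ to be order-like.

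\subsection{Consequences of bounded reachability}\label{sec:conseq}

Throughout this subsection $\Gamma$ has bounded reachability. We use monotonicity, cell decomposition, uniform finiteness and dimension in o-minimal structures \cite{vdD}.

We work in a sufficiently saturated and homogeneous elementary extension $\R$ of $\K$, with universe $R$. Elements of $K$ are always allowed as parameters. The words \emph{definable}, \emph{generic} and \emph{independent}, and the definable closure $\dcl$, refer to $\R$. A set is {\bf $\Gamma$-definable} over $B$ if a constraint with parameters from $B$ defines it. By uniform finiteness, constraints can express that a member of a $\Gamma$-definable family is finite. Let $\cl(B)\subseteq\dcl(B)$ be the union of the finite subsets of $R$ that are $\Gamma$-definable over $B$.

The closure $\cl$ has the exchange property: $a\in\cl(Bb)\setminus\cl(B)$ implies $b\in\cl(Ba)$. Indeed, take a relation containing $(a,b)$, $\Gamma$-definable over $B$, with finitely many $x$ for each $y$. It has dimension at most one. So only finitely many $x$ have infinitely many $y$, and these $x$ lie in $\cl(B)$.

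Bounded reachability transfers to $\R$, and parameters can be carried along as extra coordinates. Thus:
\begin{quote}
$(*)$ If each point has finitely many successors in a $\Gamma$-definable relation $E\subseteq R^2$, then only finitely many points are reachable from any point.
\end{quote}

\begin{lemma}\label{l:trivial}
$\cl(B)=K\cup\bigcup_{b\in B}\cl(b)$.
\end{lemma}
\begin{pf}
Otherwise $c\in\cl(b_1,\dots,b_n)$, where $n\geq2$ and no $b_i$ can be omitted. Then no $b_i$ lies in the closure of the other $b_j$. By saturation we may choose the $b_i$ anew, one by one, each outside the $\dcl$ of the previous ones, and then $c$, preserving all constraints true of $(\bar b,c)$. So assume that $\bar b$ is generic.

By exchange, $(b_1,b_2,c)$ lies in a ternary relation $S$, $\Gamma$-definable over $b_3,\dots,b_n$, in which fixing any two coordinates leaves finitely many values for the third. On a box around $(b_1,b_2)$, $S$ contains the graph of a continuous definable function $f$ that is strictly increasing or strictly decreasing in each variable.

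For $(x,y)$ near $(b_1,b_2)$ define $h_y(x)$ by $f(h_y(x),b_2)=f(x,y)$. This is continuous in $(x,y)$ and increasing in $x$. Moreover $h_{b_2}$ is the identity, and $h_y(b_1)\neq b_1$ for $y\neq b_2$. For each $i$, the first $i$ iterates of $h_y$ on $b_1$ are defined if $y$ is close enough to $b_2$. By saturation all of them are defined for some $y\neq b_2$. They form a strictly monotone sequence, and a path in the relation $\exists z\,(S(x,y,z)\land S(x',b_2,z))$ from $x$ to $x'$. This contradicts $(*)$.
\end{pf}

The {\bf cut} of $a\in R\setminus K$ is the set of elements with the same type over $K$. It is open and convex. If $b\in\cl(a)\setminus K$, then $b=f(a)$ for a $K$-definable $f$. This $f$ restricts to a monotone bijection between the two cuts, and $f(t)\in\cl(t)$ is witnessed by one constraint throughout the cut. We call such a bijection a {\bf link}. Links are closed under composition and inverse.

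The only link from a cut to itself is the identity. Indeed, any other increasing link has an infinite orbit, contrary to $(*)$. A decreasing one would fix a point of the cut, and hence all its points.

A {\bf curve} is a set $\Lambda\subseteq R^r$ of dimension one that is $\Gamma$-definable over $K$. It is a finite disjoint union of points of $K^r$ and of $K$-definable arcs, each ordered like an open interval. So we may speak of intervals and cuts in $\Lambda$. If a coordinate $a_i$ of $a\in\Lambda$ is not in $K$, then all coordinates are in $\cl(a_i)$, by the argument used for exchange. Hence Lemma~\ref{l:trivial} gives, for $a\in\Lambda$,
\begin{equation}\label{eq:drop}
a\in\cl(B\cup B')\ \text{ and }\ a\notin\dcl(B')\quad\text{imply}\quad a\in\cl(B).
\end{equation}
A {\bf boundary point} of $X\subseteq\Lambda$ is a point of an arc near which membership in $X$ is not constant.

\begin{lemma}\label{l:boundary}
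If $X\subseteq\Lambda$ is $\Gamma$-definable over a tuple $b$, then every boundary point of $X$ lies in $\cl(b)$.
\end{lemma}

This is immediate when $\Gamma$ defines $<$. The general proof, given in the Appendix, recovers enough of the order from the way $X$ moves when $b$ is perturbed.

\begin{lemma}\label{l:move}
Let $\bar a,\bar a'\in R^n$, where each $a_i$ has the same type over $K$ as $a'_i$. Suppose that for every link $f$ from the cut of an $a_i$ to the cut of an $a_j$, the pairs $(f(a_i),a_j)$ and $(f(a'_i),a'_j)$ are ordered alike. Then $\bar a$ and $\bar a'$ satisfy the same constraints.
\end{lemma}
\begin{pf}
Choose one cut in each class of linked cuts, and transport every coordinate outside $K$ there by the unique link. From $\bar a$ we get distinct points $t_1,\dots,t_m$, and from $\bar a'$ corresponding points $t'_1,\dots,t'_m$, ordered in the same way. We can pass from the first list to the second by moving one point at a time within its cut, never meeting another. (First move the points that have to increase, from the greatest down. Then move the others, from the least up.)

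While $t_l$ moves, the coordinates transported to it move along an interval of a curve, and the other coordinates $b$ stay fixed. If the truth value of a constraint changed, we would pass a boundary point of a subset of this curve that is $\Gamma$-definable over $b$. By Lemmas \ref{l:boundary} and \ref{l:trivial}, at that moment $t_l\in\cl(t_{l'})$ for some $l'\neq l$. The resulting link is the identity. So $t_l=t_{l'}$, a contradiction.
\end{pf}

\subsection{Classification theorem}

\begin{theorem}[Classification]\label{th:omin}
For a finite constraint language $\Gamma$ over a countable dense o-minimal structure the following are equivalent.
\begin{enumerate}
\item $\T_\Gamma$ is locally finite.
\item $\Gamma$ has bounded reachability.
\item $\Gamma$ is order-like.
\end{enumerate}
\end{theorem}
\begin{pf}
$1\Rightarrow2$. The tables $D^j$ of Section~\ref{sec:lf} become constant for the usual program for reachability.

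$3\Rightarrow1$. Consider $K$ with the parts and the relation $g(x)<g(y)$. Equality is definable there without quantifiers. Any finite partial isomorphism of this structure extends to any further element, because $g$ maps each interval part bijectively onto a dense order without endpoints. So the structure has quantifier elimination. The members of $\langle\Delta\rangle$ use a fixed finite set of constants and free variables, and there are finitely many atomic types in these.

$2\Rightarrow3$. Consider the $K$-definable monotone bijections $f\colon I\to I'$ between open intervals whose graph lies in a finite-to-finite relation defined by a constraint. Every link is a restriction of such an $f$. By Lemma~\ref{l:move} and compactness, each relation of $\Gamma$ is a Boolean combination of comparisons of variables with constants and of conditions
\[
x_i\in I\land x_j\in I'\land f(x_i)<x_j,\qquad x_i\in I\land x_j\in I'\land f(x_i)>x_j .
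\]

We return to $\K$. The finitely many maps $f$ used here generate an equivalence relation $\approx$. Their graphs lie in a symmetric relation of bounded degree defined by a constraint. By bounded reachability the classes of $\approx$ have bounded size. So $\approx$ is definable, and so is the function $g$ sending each point to the least element of its class.

Choose a finite union $K_0$ of classes that contains all the constants and finite interval endpoints used, and such that $g$ is strictly monotone on each interval of $K\setminus K_0$. These intervals and the points of $K_0$ are the parts. Each $f$ and $f^{-1}$ maps the parts in its domain onto parts. A composite of these maps that sends a part to itself is the identity there, since it preserves $g$, which is injective on the part. Hence on each part $g$ is the unique composite onto the leftmost reachable part. In particular $g$ maps each part onto a part by a monotone bijection.

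Finally, let $x$ range over a part $I_1$ in the domain of $f$, and $y$ over a part $I_2$. If $f(I_1)\neq I_2$, the comparison of $f(x)$ with $y$ is constant. Otherwise it is the comparison of $g(x)=g(f(x))$ with $g(y)$, or its reverse. So $\Gamma$ is order-like.
\end{pf}

\begin{corollary}
Let $\Gamma$ be a finite constraint language over the field of real algebraic numbers or over $(\mathbb Q,+,<)$. If $\Gamma$ is order-like, the operational semantics is complete for $\T_\Gamma$ and the query problem is decidable. For a fixed program with varying facts and queries, whose constants are rationals in binary, it is then decidable in polynomial time. If $\Gamma$ is not order-like, the operational semantics is incomplete, and the latter problem is $\Pi^1_1$-complete for some fixed program.
\end{corollary}
\begin{pf}
By Theorems \ref{th:main} and \ref{th:omin}, only the time bound remains. The $r$ constants of the input can be placed in their parts and sorted by their $g$-values by evaluating fixed quantifier-free formulae. In the structure used for $3\Rightarrow1$ there are $O(r^k)$ atomic types of $k$ variables over these constants. Represent the tables of Section~\ref{sec:lf} by sets of such types, with $k$ fixed by the program. Each step then takes polynomial time, and each increasing sequence of tables has polynomial length.
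\end{pf}

\section{Stratified programs}\label{sec:strat}

Over arithmetic languages, recursion through negation is harmless as soon as reachability is. We show that this fails for general decidable theories, even if reachability is replaced by all stratified programs.

\begin{theorem}\label{th:board}
There is a complete decidable theory $\T$ with the witness property, whose only predicate besides equality is a binary $m$, with the following properties.
\begin{enumerate}
\item In every stratified program, the iteration of each stratum becomes constant after finitely many steps. Each predicate is equivalent to a constraint computable from the program.
\item For the program $w(x)\gets m(x,y),\neg w(y)$ it is undecidable which atoms $w(c)$ are true. Hence the query problem of $\T$ is $\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}
\begin{pf}
We build a directed graph with edge relation $m$, and let $\T$ be its theory with a constant for each vertex. Each vertex is \emph{odd} or \emph{even} and has a \emph{height} $\rho$, which is a natural number of that parity or $\infty$. Edges join vertices of opposite parity. For odd $x$ and even $y$, call
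\[
x\to y\ \text{ admissible if }\rho(x)\leq\rho(y)+1,\qquad
y\to x\ \text{ admissible if }\rho(x)\leq\rho(y)-1,
\]
where $\infty\pm1=\infty$. Only admissible edges are used.

For each Turing machine $e$ there is an odd vertex $u_e$. Its height is $2t+1$ if $e$ halts after exactly $t$ steps, and $\infty$ if it never halts. The heights of all other vertices are given explicitly. Admissibility is therefore decidable.

We add vertices one by one. Each $u_e$ is added without edges to earlier vertices. In between we meet every request of the following form: given a finite set of vertices, a parity, a height and an admissible pattern of edges to and from the set, add a new vertex with exactly this pattern. The resulting graph is computable.

\emph{The game.} An even vertex of finite height $n$ has moves only to odd vertices of smaller height. An odd vertex of finite height $n$ has a move to height $n-1$. By induction, $w$ is false at the former and true at the latter. An odd vertex of height $\infty$ has moves only to even vertices of height $\infty$, and each of these has a move to an odd vertex of height $\infty$. So no iterate of $\Psi$ makes $w$ true at an odd vertex of height $\infty$, or false at an even one. Thus $w(u_e)$ is true iff $e$ halts.

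\emph{Invariance.} Let $N\geq2$ be even. Write $\bar a\equiv_N\bar b$ if $a_i\mapsto b_i$ is a partial isomorphism of the graph preserving parity and $\min(\rho,N)$. Write $\bar a\preceq\bar b$ if in addition $\rho(b_i)\geq\min(\rho(a_i),N+2)$ for each even $a_i$. We claim that if $\bar a\preceq\bar b$, then for each $c$ there is a $d$ with $\bar ac\preceq\bar bd$.

We may assume that $c$ is not in $\bar a$. Request a vertex $d$ of the same parity, with the edges of $c$ copied to $\bar b$, and with the following height.
\begin{itemize}
\item If $c$ is even and $\rho(c)\geq N$, take $\infty$. All edges are then admissible.
\item If $c$ is even and $\rho(c)<N$, take $\rho(c)$. The neighbours $a_i$ of $c$ have height below $N$, so $\rho(b_i)=\rho(a_i)$.
\item If $c$ is odd, take $\min(\rho(c),N+1)$. An edge between $d$ and $b_i$ requires a lower bound on $\rho(b_i)$. This bound is at most $N+2$ and is met by $\rho(a_i)$, hence also by $\rho(b_i)$.
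\end{itemize}
In each case the pattern is admissible and $\bar ac\preceq\bar bd$.

Call a relation \emph{$N$-invariant} if it is a union of classes of $\equiv_N$. (The finitely many constants in use are appended to all tuples.) There are finitely many such relations of each arity. By the claim, a relation built from $N$-invariant ones by $\land,\lor,\exists$ is preserved along $\preceq$. Since $\equiv_{N+2}$ implies $\preceq$, it is $(N+2)$-invariant, \emph{however many quantifiers are used}. Complements preserve invariance. So each constraint is $N$-invariant for a computable $N$.

\emph{Decidability of $\T$.} To evaluate $\exists y\,C(\bar a,y)$ for an $N$-invariant $C$, apply the claim to $\bar a\preceq\bar a$. It suffices to try the $a_i$ and one vertex for each parity, each height in $\{0,\dots,N+1,\infty\}$ and each admissible pattern. These can be found effectively.

\emph{Stratified programs.} Suppose that the lower strata have been replaced by constraints. All constraints of the current stratum are then $N$-invariant for some $N$. Every stage of its iteration is built from them by $\land,\lor,\exists$, and so is $(N+2)$-invariant. Hence the iteration becomes constant, and this can be recognized. The last assertion of the theorem follows from Theorem~\ref{th:main}.
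\end{pf}

\section{Related Work}

The framework, its operational semantics and the soundness lemma are due to Drabent and Ma\l uszy\'nski \cite{DM}, who build on the constructive negation of \cite{D93,D95}. They observe that finite answers cause incompleteness, which \cite{D93} avoids for logic programs by admitting infinitely many children of a node. Theorem~\ref{th:main} tells when finite answers suffice. Constructive negation for CLP under the completion semantics is treated in \cite{Stuckey,Fages}, and a well-founded semantics by program transformation in \cite{DS}. Schlipf \cite{Schlipf} established $\Pi^1_1$-completeness of the well-founded semantics in the presence of function symbols. We use his result as the source of hardness.

Kanellakis, Kuper and Revesz \cite{KKR} gave closed-form evaluation with polynomial data complexity for inflationary Datalog with dense order or equality constraints. Our upper bounds follow their method, and Theorem~\ref{th:omin} is a converse to their result. Programs without negation over discrete orders are studied in \cite{Revesz,GS}. There constraints cannot be freely negated and quantified, and our dichotomy does not apply.

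The link between bounded inductions and finitely many $k$-variable types comes from work on McColm's conjecture for classes of finite structures \cite{KV,DLW}; see also \cite{BK}, and \cite{BM} for elementary classes. Lemma~\ref{l:game} adapts the pebble game argument of \cite{KV}. Using stages as numbers goes back to \cite{Mosch}, and Lipton \cite{Lipton} used a similar alternative between bounded computations and arithmetic for Hoare logics. We need in addition that unfounded sets separate the finite levels from all other positions, uniformly in all models (Lemma~\ref{l:clock}).

When $\Gamma$ contains the order, Section~\ref{sec:conseq} is close to the analysis of $\aleph_0$-categorical and of binary o-minimal structures in \cite{PS,MRS}. We assume neither the order nor categoricity. Hasson and Onshuus \cite{HO} showed that unstable structures definable in o-minimal ones interpret linear orders. Steps 2 and 3 of the Appendix are a variant of their one-dimensional case, proved directly in the form needed here.

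Games were used by Dahlhaus \cite{Dahlhaus} and Kolaitis \cite{Kolaitis} to separate stratified programs from fixed-point logic on finite structures. Theorem~\ref{th:board} separates them in decidability, over one structure on which stratified recursion adds nothing to first-order logic.

\section{Conclusions}

We have determined when arbitrary hybrid rules admit complete reasoning, for constraints closed under the first-order operations. The results are:
\begin{itemize}
\item For a decidable theory including CET, the operational semantics of \cite{DM} is sound and complete for all programs exactly when the theory has the witness property and is locally finite. With the witness property, query answering is decidable in that case and $\Pi^1_1$-complete otherwise.
\item A finite constraint language over a countable dense o-minimal structure is locally finite exactly when it is order-like.
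\item For general decidable theories, closed-form evaluation of all stratified programs does not imply decidability of the well-founded semantics.
\end{itemize}

We have not classified the query problem for theories without the witness property, or for restricted classes of programs. We also leave open whether one can decide if a given language of polynomial constraints is order-like.

\appendix
\section*{Appendix}

\paragraph{Proof of Lemma \ref{l:boundary}.}
Let $a\notin K^r$ be a boundary point of $X=X_b$. Then $a\in\dcl(b)$. The word \emph{almost} will mean ``up to finitely many points''. A boundary point is a {\bf switch} if the set contains an interval on one side of it and avoids an interval on the other.

The tuple $b$ is generic in a $K$-definable cell on which the sets $X_y$ have a constant pattern, with boundary points $s(y)$ depending continuously on $y$. By a \emph{perturbation} we mean a point $b'$ of this cell sufficiently close to $b$. Boundary points in $K^r$ do not move under perturbations. Every other $s$ takes all values near $s(b)$ on each neighbourhood of $b$. (A smaller neighbourhood is definable over parameters independent of $b$, and $s(b)$ is generic in its image.) The symmetric difference $X_b\sd X_{b'}$ is almost the union of the short intervals between $s(b)$ and $s(b')$, where $s(b)$ ranges over the switches of $X$.

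\medskip\noindent\emph{Step 1: $a$ is not a switch.}
Choose a non-empty finite list of perturbations $b'_1,\dots,b'_l$, jointly independent of $b$, such that each switch outside $K^r$ is moved to the left by one of them and to the right by another. Then $\bigcap_i(X_b\sd X_{b'_i})$ is finite.

As $a\notin\dcl(b'_1,\dots,b'_l)$, it is not a boundary point of any $X_{b'_i}$. So $X_{b'_i}$ has at $a$ the truth value that $X_b$ has on both sides of $a$, whereas $X_b$ has the opposite value at $a$. Thus $a$ lies in the finite intersection, and (\ref{eq:drop}) gives $a\in\cl(b)$.

\medskip
From now on $a$ is a switch.

\medskip\noindent\emph{Step 2: small $\Gamma$-definable intervals.}
A \emph{germ} is the left or the right side of a point of $\Lambda\setminus K^r$. A set contains a germ if it contains an interval adjacent to the point on that side. Two germs are \emph{twins} if every $\Gamma$-definable subset of $\Lambda$, with any parameters, contains both or neither.

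Let $a^+$ be the right germ of $a$. It lies in $X_b\sd X_{b'}$ for every perturbation moving $a$ to the right. Hence each twin of $a^+$ is a germ at a switch of $X$. There is at most one twin at each switch, since $X$ separates its two germs.

Let $a_1=a,a_2,\dots,a_m$ be the points carrying twins of $a^+$. This finite set is invariant under automorphisms fixing $K$ and $a$. So $a_j=f_j(a)$ for $K$-definable maps $f_j$, which are monotone bijections between cuts. For each $t$ in the cut of $a$, the germ $t^+$ has a twin at $f_j(t)$. Consequently, for every $\Gamma$-definable $Y$ and almost all $t$ in this cut,
\begin{equation}\label{eq:twin}
t\in Y\iff f_j(t)\in Y.
\end{equation}
For $I$ within the cut put $V(I)=\bigcup_j f_j(I)$. We stay so close to $a$ that this union is disjoint.

Take a $\Gamma$-definable set $Y^*$ that contains the twins of $a^+$ and no other germ at a switch of $X$. If $b'$ moves $a$ to $u>a$, then $Y^*\cap(X_b\sd X_{b'})$ is almost a union of $m$ short intervals, one adjacent to each $a_j$. The first is $(a,u)$. By (\ref{eq:twin}) the set is almost $V((a,u))$. All $u>a$ close enough to $a$ arise in this way.

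Fix a small interval $J=(a,u_0)$. Taking differences and adjusting finitely many points, we see that $V(I)$ is $\Gamma$-definable for every interval $I\subseteq J$. Consider the $\Gamma$-definable family
\[
Y_z=Y^*\cap(X_b\sd X_z)\cap V(J),\qquad z\text{ arbitrary}.
\]
By (\ref{eq:twin}) each member is almost $V(I)$ for a finite union $I\subseteq J$ of intervals. Every $I=(a,u)$ with $u\in J$ occurs.

\medskip\noindent\emph{Step 3: a chain.}
The number of switches of $Y_z$ in $J$ is bounded. Let $k\geq1$ be greatest such that the members with exactly $k$ switches in $J$ form infinitely many classes under almost equality. Discard the finitely many classes with more switches. This is a $\Gamma$-definable restriction on $z$.

Infinitely many $k$-tuples of switches occur with the same truth value at the left end of $J$. The definable set of these tuples contains a continuous arc on which some coordinate, say the $i$-th, is strictly monotone. After shortening the arc we find open intervals $I_0<\dots<I_k$ in $J$ such that, all along the arc, the $l$-th switch lies between $I_{l-1}$ and $I_l$.

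Keep only those $z$ for which $Y_z$ almost contains and almost avoids the sets $V(I_l)$ in the same alternating way as on the arc. This restriction is $\Gamma$-definable too. A remaining member has a switch in each of the $k$ gaps, hence exactly one. Shrink $J$ to the interior of the range of the $i$-th coordinate, intersect the members with the new $V(J)$, and complement them within it if necessary.

We obtain a $\Gamma$-definable family $(Y_z)_{z\in Z}$ of subsets of $V(J)$. Each $Y_z$ is almost $V(J_z)$ for an initial segment $J_z$ of $J$, and each point of $J$ is the end of some $J_z$. Let $d$ list the ends of $J$ and the parameters defining $V(J)$ and the family.

The interval $J$ lies in the cut of $a$ and contains a point outside $\dcl(d)$. Apply to $d$ an automorphism over $K$ sending this point to $a$, leaving $X$ as it is. We may thus assume that $a\in J$ and $a\notin\dcl(d)$.

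\medskip\noindent\emph{Step 4: locating $a$.}
Let $\pi\colon V(J)\to J$ invert the maps $f_j$. We use the following observation. If $x\in V(J)\setminus\dcl(d)$, then every subinterval of $J$ contains the end of some $J_z$ with $x\notin\dcl(dz)$. To see this, choose the end $t$ generic over $dx$, and then $z$ independent of $x$ over $dt$.

Apply the observation twice to $a$, each time adding the new parameters to $d$. We get $z_1,z_2$ in $d$ such that $Y_{z_2}\setminus Y_{z_1}$ is almost $V(I)$, for an interval $I$ around $a$ in which $X$ has no other switch. Still $a\notin\dcl(d)$.

Complementing $X$ if necessary, assume that it contains the left germ of $a$. By (\ref{eq:twin}), $J_z$ ends at $a$ iff $Y_z$ almost agrees with $X$ on $Y_{z_2}\setminus Y_{z_1}$. Comparing members by almost inclusion, we see that the sets $Z_<$ and $Z_>$ of those $z$ for which $J_z$ ends before, respectively after, $a$ are $\Gamma$-definable over $bd$.

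By Step 1 and compactness, the boundary points of $Y_z$ that are not switches lie in a finite set $S_z$, which is $\Gamma$-definable over $dz$ uniformly in $z$. If $x\in V(J)\setminus S_z$ and $\pi(x)$ is not the end of $J_z$, then $x\in Y_z$ iff $\pi(x)\in J_z$. Hence $a$ belongs to the set
\[
X'=\{x\in V(J)\mid x\notin Y_z\setminus S_z\text{ for all }z\in Z_<,\ \ x\in Y_z\cup S_z\text{ for all }z\in Z_>\},
\]
which is $\Gamma$-definable over $bd$.

Let $x\in V(J)\setminus\dcl(d)$ with $\pi(x)\neq a$. The observation gives a $z$ with $x\notin S_z$ such that $J_z$ ends strictly between $\pi(x)$ and $a$. This $z$ shows that $x\notin X'$. So $X'$ is contained in the small set $\dcl(d)^r\cup\pi^{-1}(a)$, and by saturation it is finite. Thus $a\in\cl(bd)$, and (\ref{eq:drop}) gives $a\in\cl(b)$. \hfill$\Box$

\end{document}
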